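# Nearly Logarithmically Many Adaptive Queries Learn an Undirected Network of Bounded Degeneracy with Non-Constant Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An active query sets the states of all nodes of a networked dynamical system and returns their states one step later. Rosenkrantz et al. (2022) showed that $O(n+m\log n)$ adaptive queries suffice to infer the graph and thresholds of a system with $n$ nodes and $m$ edges. We show that sparse systems need exponentially fewer. Our results concern synchronous systems on undirected graphs with non-constant threshold functions. Our algorithms are randomized, run in polynomial time and recover the system exactly with high probability.

If the graph has degeneracy $\alpha$, then $O(\alpha^2\log^2 n)$ queries suffice, whatever its maximum degree. A second algorithm uses $\alpha^{O(1)}\log n\,(\log\log n)^6$ queries. We also prove a lower bound of $\Omega(\alpha^2\log(n/\alpha^2))$ for $n\ge4\alpha^2$. In particular, the query complexity of learning such systems on trees, or on planar graphs, is $(\log n)^{1+o(1)}$.

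## 1. Introduction

Threshold dynamical systems model the spread of behavior through a population. Each agent counts the active agents around it and compares the count with a personal threshold. Often neither the contacts nor the thresholds are known. Rosenkrantz et al. (2022) showed that both can be inferred with polynomially many active queries. They asked whether further information about the graph can reduce this number.

A query is an experiment on the whole population, and each of their algorithms uses at least $n$ queries. Yet a response has $n$ bits, while a sparse system has a description of $O(n\log n)$ bits. Counting therefore leaves open that about $\log n$ experiments could suffice.

The obstacle is that a node reveals little unless its input is at its threshold. A hub with an unknown neighborhood is hard to bring to its threshold, and different hubs may need conflicting states on their common neighbors. We show how to bring many nodes to their thresholds at once, even before their neighborhoods are known.

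The relevant parameter is the **degeneracy** $\alpha$, the least positive integer such that every subgraph has a node of degree at most $\alpha$. It is 1 for trees and at most 5 for planar graphs. It is also bounded for Barabási–Albert networks with a fixed number of edges per new node.

### 1.1. Contributions

Results (1)–(3) concern undirected systems with non-constant threshold functions and randomized adaptive learners. The algorithms do not need to know $\alpha$.

**(1) A bound independent of the maximum degree:** The graph and all thresholds can be learned with $O(\alpha^2\log^2 n)$ queries (Theorem 4.1).

**(2) A nearly logarithmic bound:** They can also be learned with $\alpha^{O(1)}\log n\,(\log\log n)^6$ queries (Theorem 5.1). This is our main result.

**(3) Lower bounds:** For $n\ge 4\alpha^2$, every learner needs $\Omega(\alpha^2\log(n/\alpha^2))$ queries (Theorem 6.1). So (1) is optimal within a factor $O(\log n)$ for $\alpha\le n^{1/2-\varepsilon}$, with $\varepsilon>0$ fixed. For fixed $\alpha$, (2) is optimal within a factor $O((\log\log n)^6)$.

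**(4) Necessity of the assumptions:** Even forests need $\Omega(n)$ queries if the queries form one batch. The same holds if we allow directed edges, constant functions or general symmetric functions (Proposition 6.2).

### 1.2. Related Work

The closest work is that of Rosenkrantz et al. (2022). They give a deterministic adaptive algorithm with $O(n+m\log n)$ queries, and a randomized batch algorithm with $O(n\Delta\log n)$ queries for maximum degree $\Delta$. Their adaptive bound also covers directed graphs and symmetric functions. Our anchor pairs adapt their anchor nodes. We know of no earlier sublinear bound for this problem, even on trees.

Adiga et al. (2022) infer local functions when the graph is given. Chistikov et al. (2024) learn a network under majority dynamics with polynomially many interventions. Qiu et al. (2024) and Chistikov et al. (2026) prove hardness results for learning from passive examples. In a cascade model with different queries, Angluin et al. (2008) show that trees take $\Theta(n\log n)$ queries.

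Polylogarithmic bounds are known for oracles that expose graph structure more directly. Konrad et al. (2024) treat bounded-degree graphs with maximal independent set queries. Harviainen & Parviainen (2025) use $O(\alpha^2\log^2n)$ connected-components queries, repeatedly removing nodes of low degree. Section 4 follows that outline. In our model, however, removed nodes continue to act on their neighbors and must be used to steer them.

Section 5 borrows several tools:

- the layering of sparse graphs by Barenboim & Elkin (2010);
- superimposed codes (Kautz & Singleton, 1964) and their use in color reduction (Linial, 1992);
- the binary rebuilding schedule of Bentley & Saxe (1980);
- the classical binary countdown method of contention resolution.

Our probes resemble rounds of the beeping model (Cornejo & Kuhn, 2010). Davies (2023) simulates message passing in that model at a cost that depends on the maximum degree.

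## 2. Preliminaries

### 2.1. Synchronous Dynamical Systems

A **threshold-SyDS** consists of a simple undirected graph $G(V,E)$ on $n$ nodes and an integer threshold $\tau(v)$ for each node. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods, and put $d_v=|N[v]|$. A **configuration** is identified with the set $x\subseteq V$ of nodes in state 1. In its **successor**, node $v$ has state $f_v(x)=1$ exactly when $|N[v]\cap x|\ge\tau(v)$. We call $f_v(x)$ the output of $v$.

### 2.2. Query Model

The learner knows $V$. A query is a configuration, and the response is its successor. In the **adaptive mode**, a query may depend on earlier responses. In the **batch mode**, it may not. The learner must output $E$ and $\tau$.

### 2.3. Assumptions, Notation and Terminology

Except in Proposition 6.2, all local functions are **non-constant**, that is, $1\le\tau(v)\le d_v$. Logarithms are to base 2. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any desired constant $c$. The notation $\alpha^{O(1)}$ includes an absolute constant factor.

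Put $t_1(v)=\tau(v)$ and $t_0(v)=d_v+1-\tau(v)$. Node $v$ outputs $b$ exactly when at least $t_b(v)$ nodes of $N[v]$ are in state $b$. Also,
$$\min\{t_0(v),t_1(v)\}\le (d_v+1)/2. \tag{1}$$

Every node set $S$ spans at most $\alpha|S|$ edges. Hence, for all $S,S'\subseteq V$,
$$\sum_{v\in S}|N(v)\cap S'|\le 2\alpha\,|S\cup S'|. \tag{2}$$

Given a set $W$ and $w\in W$, a node $v$ is **private** for $w$ if $N[v]\cap W=\{w\}$.

## 3. Anchor Pairs and Their Role in Inference

A pair of configurations $x\subseteq y$ **anchors** $v$ if $f_v(x)=0$, $f_v(y)=1$ and exactly one node of $N[v]$ lies in $y\setminus x$. In that case $|N[v]\cap x|=\tau(v)-1$ and $|N[v]\cap y|=\tau(v)$. One pair may anchor many nodes.

Let $\mathcal A$ be a list of pairs. To **probe** a set $Q\subseteq V$, we query $x$, $y$, $x\cup Q$ and $y\setminus Q$ for every $(x,y)\in\mathcal A$. Node $v$ **hears** $Q$ if, for some pair, $f_v(x\cup Q)\ne f_v(x)$ or $f_v(y\setminus Q)\ne f_v(y)$. If $N[v]$ is already known, we instead say that $v$ hears $Q$ when $N[v]$ meets $Q$. A node is **covered** by $\mathcal A$ if some pair anchors it or its neighborhood is known.

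**Observation 3.1.** A covered node $v$ hears $Q$ if and only if $N[v]\cap Q\neq\emptyset$.

Indeed, suppose that $(x,y)$ anchors $v$ and $u\in N[v]\cap Q$. If $u\notin x$, then $f_v(x\cup Q)=1$. If $u\in x$, then $f_v(y\setminus Q)=0$. The converse is clear.

The learner may not know which nodes are covered. The following test, called **screening**, estimates this.

**Lemma 3.2.** *For every integer $r\ge1$, there is a test with $O(|\mathcal A|(r+\log(1+|\mathcal A|)))$ queries that every covered node passes, and that each uncovered node passes with probability at most $2^{-r}$.*

**Proof:** Nodes with known neighborhoods pass automatically. For each pair $(x,y)$, run $r+\lceil\log|\mathcal A|\rceil$ trials. A trial assigns the nodes of $y\setminus x$ independently and uniformly to parts $R_1,\dots,R_8$. Node $v$ survives if $f_v(x\cup R_i)=1$ and $f_v(y\setminus R_i)=0$ for some $i$. It passes if it survives all trials of some pair.

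A node anchored by the pair always survives. Conversely, survival implies that $f_v(x)=0$, that $f_v(y)=1$, and that one part holds a strict majority of the $g$ nodes of $N[v]\cap(y\setminus x)$. If the pair does not anchor $v$, then $g\ge2$. At least a quarter of the $\binom g2$ node pairs must then lie within a part. The expected fraction is $1/8$, so this has probability at most $1/2$. A union bound over $\mathcal A$ finishes the proof. ∎

Nodes of small degree can be learned directly.

**Lemma 3.3.** *For any integer $D\ge1$, $O(D^2\log n)$ queries suffice to identify w.h.p. all nodes with $d_v\le D$, together with their neighborhoods and thresholds.*

**Proof:** Put $B=4D$. In one trial, place each node in a uniformly random bucket from $1,\dots,B$. For each $i$, query the union of the first $i$ buckets. The first $i$ at which $v$ outputs 1 is the $\tau(v)$-th smallest bucket number in $N[v]$. Say that $u$ *matches* $v$ if $u$ lies in that bucket.

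A node outside $N[v]$ matches $v$ with probability $1/B$. By symmetry, all nodes of $N[v]$, including $v$, match $v$ with the same probability $p_v\ge1/d_v$.

Run $O(B\log n)$ trials. By Chernoff bounds, w.h.p. the following hold for all $v$:

- Nodes outside $N[v]$ match $v$ with frequency below $2/B$.
- If $v$ matches itself with frequency above $3/B$, then $p_v\ge2.5/B$, and all nodes of $N[v]$ have frequency above $2/B$.
- If $d_v\le D$, then $v$ matches itself with frequency above $3/B$.

This identifies the required nodes and neighborhoods.

Next make $O(D\log n)$ further queries. For each, choose $p$ uniformly in $[0,1]$ and include every node independently with probability $p$. Then $|N[v]\cap x|$ is uniform on $\{0,\dots,d_v\}$. For $d_v\le D$, w.h.p. every value occurs, which determines $\tau(v)$. ∎

## 4. A Learning Algorithm Based on Peeling

**Theorem 4.1.** *There is a polynomial-time randomized adaptive algorithm with the following property. For every undirected threshold-SyDS with non-constant local functions and degeneracy $\alpha$, w.h.p. it finds the graph and all thresholds using $O(\alpha^2\log^2n)$ queries.*

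**Proof:** Let $a$ be a guess for $\alpha$, and put $D=20a$. Apply Lemma 3.3. Call a node *solved* once its neighborhood and threshold are known, and let $U$ be the set of unsolved nodes. We maintain that every solved node has at most $D$ neighbors in $U$. Repeat the following round $\Theta(a\log n)$ times.

1. Form $W\subseteq U$ by including each node with probability $1/(8D)$. For $w\in W$, let $P(w)$ be the set of solved nodes that are private for $w$. These sets are known and disjoint.
2. For each $b\in\{0,1\}$, use configurations that put a prefix of each $P(w)$ in state $b$ and all other nodes in state $1-b$. The output of $w$ depends only on its own prefix. Simultaneous binary searches find $t_b(w)$ whenever $t_b(w)\le|P(w)|$. The prefixes of lengths $t_b(w)-1$ and $t_b(w)$ give one pair that anchors all these nodes.
3. Using the two pairs, probe $\Theta(a\log n)$ random subsets of $U$ of density $1/(10a)$. For each $w$ anchored in Step 2, let $Z(w)$ consist of the nodes of $U$ that lie in no set that $w$ failed to hear.
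4. If $|Z(w)|\le5a$, declare that $N[w]\cap U=Z(w)$. The other neighbors of $w$ are solved, so they are known. The anchoring pair gives $\tau(w)$, and $w$ becomes solved.

*Correctness.* We always have $N[w]\cap U\subseteq Z(w)$. If $|N[w]\cap U|\le5a$, each probe eliminates a given node of $U\setminus N[w]$ with probability at least $1/(20a)$. So w.h.p. $Z(w)=N[w]\cap U$ in this case. In the other case nothing is declared. Thus all declarations are correct w.h.p., for every guess $a$.

*Progress.* Let $a\ge\alpha$. By (2), at least half the nodes $w\in U$ have $|N[w]\cap U|\le5a$. Since $d_w>20a$, such a node has at least $3d_w/4$ solved neighbors.

Given $w\in W$, each of these fails to be private with probability at most $1/8$. By Markov's inequality, with probability at least $1/2$ we have $|P(w)|\ge 9d_w/16\ge(d_w+1)/2$. Then $w$ is anchored, by (1). Each round therefore solves an expected $\Omega(1/a)$ fraction of $U$, and w.h.p. $U$ ends up empty.

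A round uses $O(a\log n)$ queries. Try $a=1,2,4,\dots$ until all nodes are solved. ∎

## 5. Learning with Nearly Logarithmically Many Queries

**Theorem 5.1.** *There is a polynomial-time randomized adaptive algorithm with the following property. For every undirected threshold-SyDS with non-constant local functions and degeneracy $\alpha$, w.h.p. it finds the graph and all thresholds using $\alpha^{O(1)}\log n\,(\log\log n)^6$ queries.*

Peeling can pass through $\Theta(\log n)$ layers. In each layer it spends $\Omega(\log n)$ queries on identifying neighbors. We now postpone identification to the end.

A covered node can help an uncovered neighbor reach its threshold without knowing who that neighbor is. It only needs to hear whether the neighbor's count is too high or too low. Used layer by layer, this idea would lengthen the list of pairs and make probes expensive. We therefore repeatedly replace the pairs from many layers by a few new ones.

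Below, we speak of nodes holding messages and making choices. All of this is bookkeeping done by the learner.

### 5.1. Parameters and Set Families

Let $a$ be a guess for $\alpha$, and put
$$\kappa=8a,\qquad \lambda=(17\kappa)^2,\qquad D=C_0a^2.$$
We first apply Lemma 3.3 and condition on its success. From then on, every uncovered node has $d_v>D$.

Each procedure has an integer parameter $k\ge3$, and uses $r=\lceil C_1(k+\log a)\rceil$. Here $C_0\ge700$ and $C_1$ are sufficiently large absolute constants.

For a ground set of size $M\ge2$, we use an indexed family $\mathcal F(M)$ of $O(\lambda^2\log M)$ subsets with the following property.

> **(F)** Every element $i$ lies in at least $2\log M$ sets. For any choice of at most $\lambda$ other elements, at least 99% of the sets containing $i$ avoid all of them.

The construction is standard. Take $h=300\lambda\lceil\log M\rceil$ random maps from the ground set to $\{1,\dots,600\lambda\}$, and use their fibers. By a Chernoff bound, two given elements agree under more than $h/(100\lambda)$ maps with probability at most $M^{-3}$. If no two elements do, then (F) holds. The method of conditional expectations finds such maps in time polynomial in $M$ and $\lambda$.

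### 5.2. Communication Along Unknown Edges

A hub cannot listen to all its neighbors at once. The next lemma arranges that, along most edges, one endpoint often hears the other with little interference. The quantity $\varphi(v,u)$ measures how often $v$ hears $u$ in this way. Both lemmas of this subsection are proved in the supplement.

**Lemma 5.2.** *Let $\mathcal A'$ be a list of pairs with uncovered set $U'$, and let $X\subseteq V$. Procedure* ORIENT$(\mathcal A',X,k)$ *uses one screening and $a^{O(1)}k\log^3k$ probes, and returns a set $\mathrm{Top}\subseteq V$. Its execution also defines a set of **good** nodes and numbers $\varphi(v,u)\ge0$, which vanish for $u\notin N[v]$. These are used only in the analysis. They satisfy:*

*(a) Each node is good with probability at least $1-2^{1-r}$. Every good node outside $\mathrm{Top}$ is covered.*

*(b) For every $v$, $\sum_u\varphi(v,u)\le\kappa$.*

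*(c) Suppose that an edge $\{u,v\}$ meets $X$, has good endpoints, and is not contained in $\mathrm{Top}$. Then $\varphi(u,v)\ge1/4$ or $\varphi(v,u)\ge1/4$.*

*(d) If $a\ge\alpha$, then $\mathbb E|\mathrm{Top}|\le2|U'|+O(4^{-k})\,|X\cup U'|$.*

**Lemma 5.3.** *After* ORIENT*, let some nodes each hold a message from a set of size at most $2^r$. For $\theta\in\{1/4,1/8\}$, procedure* BROADCAST$(\theta)$ *uses $a^{O(1)}k\log k$ probes. It gives each node a list of at most $17\kappa$ messages, including its own. Conditional on all earlier events, the following hold at each good node $v$ with probability at least $1-2^{-r}$:*

*(i) The list contains the message of every holder $u$ with $\varphi(v,u)\ge\theta$.*

*(ii) Every listed message $\mu$, other than that of $v$, satisfies $\sum_{u\text{ holds }\mu}\varphi(v,u)\ge\theta/2$.*

We combine broadcasts into a procedure EXCHANGE$(\theta)$. Suppose that some nodes $z\in X$ hold colors $c(z)$.

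- BROADCAST$(\theta)$ gives each node $v$ a list $\Lambda(v)$ of colors.
- The nodes then send the entries of these lists, one at a time, in $17\kappa$ calls of BROADCAST$(1/4)$. Let $\Lambda^2(v)$ be the union of the resulting lists at $v$.

We have $|\Lambda^2(v)|\le\lambda$ and $\Lambda(v)\subseteq\Lambda^2(v)$. If the broadcasts succeed at $v$, then $\Lambda(u)\subseteq\Lambda^2(v)$ whenever $\varphi(v,u)\ge1/4$. For a set $F$ of colors, define
$$W_F=\{z : z\text{ is colored and }\Lambda^2(z)\cap F=\{c(z)\}\}.$$

### 5.3. Anchoring Many Layers with Few Pairs

Let $\mathcal A\subseteq\mathcal A'$ be lists with uncovered sets $U\supseteq U'$. Procedure COVER uses the longer list to build a short replacement for $\mathcal A'\setminus\mathcal A$. All its probes use $\mathcal A'$.

**Procedure COVER$(\mathcal A,\mathcal A',k)$**

1. Screen $\mathcal A$, and let $X\subseteq U$ be the set of nodes that fail. Run ORIENT$(\mathcal A',X,k)$.

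2. Put $\Gamma=4a2^k$. Probe $\Theta(r)$ random subsets of $X$ of density $1/(10\Gamma)$. A **helper** is a node outside Top that hears fewer than a third of them.

3. Give each node of X a uniformly random *first color* in $\{1,\dots,2^r\}$, and run EXCHANGE$(1/4)$. For each $F\in\mathcal F(2^r)$:
   - Let $A_F$ be the set of helpers $v$ with $|\Lambda(v)\cap F|=1$. Assign these independently and uniformly to ten parts.
   - For each $b\in\{0,1\}$ and each part, put the other nine parts in state $b$ and all remaining nodes in state $1-b$. Query this configuration.
   - A node of $W_F$ **accepts** $F$ if, for some $b$, it outputs $b$ on all ten queries for $b$.

4. Give each node that accepted a set a *second color*, the index of the first set it accepted. There are $M'=|\mathcal F(2^r)|\le2^r$ such colors. Run EXCHANGE$(1/8)$ on them. This defines a new set $W_F$ for each $F\in\mathcal F(M')$.

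5. For each new set $W=W_F$ and each $b\in\{0,1\}$, build one pair as follows.
   - Probe $W$, and both sides of $r$ random bipartitions of $W$. A helper **participates** if it hears $W$ and never hears both sides of a bipartition.
   - Each participant draws a uniform rank in $\{0,\dots,2^r-1\}$ and starts with the interval $[0,2^r)$.
   - Repeat the following $r$ times. Put in state $b$ exactly those participants whose rank is below the midpoint of their interval, and query. Then probe the set of nodes of $W$ that output $b$. A participant keeps the lower half of its interval if it hears this set, and the upper half otherwise.
   - Each participant now has an interval $[p,p+1)$. Form the configuration in which exactly the participants of rank $<p$ have state $b$, and the one in which exactly those of rank $\le p$ have state $b$. Return these two, ordered by inclusion.

**Lemma 5.4.** COVER *returns $a^{O(1)}\log k$ pairs. It uses two screenings and $a^{O(1)}k\log^3k$ probes and direct queries. If $a\ge\alpha$ and $d\ge D$, the expected number of nodes $w\in U$ with $d\le d_w\le2^k$ that no returned pair anchors is at most*
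$$C_2\left(\frac ad\,|U'|+2^{-k}|U|\right),$$
*where $C_2$ is an absolute constant independent of $C_0$.*

**Proof:** The costs follow from Lemmas 5.2 and 5.3 and from $M'=O(\lambda^2r)$.

*Crowded nodes.* Let $B$ consist of Top and all nodes $v$ with $|N[v]\cap X|>\Gamma$. By (2), there are at most $2^{-k}|X|$ nodes of the second kind. So
$$\mathbb E|B|\le2|U'|+O(2^{-k})|U|.$$

Call $w$ *crowded* if it has more than $d_w/20$ neighbors in $B$. If $g$ crowded nodes have $d_w\ge d$, then (2) gives $gd/20\le2a(g+|B|)$. Hence $g\le80a|B|/d$, and these nodes are accounted for by the claimed bound.

Fix $w\in U$ with $d_w\le2^k$. It remains to show that $w$ is neither crowded nor anchored with probability at most $2^{-k}$.

*Unlikely events.* Given $X$, let $R$ be the union of $N[w]$ and all sets $N[v]\cap X$ with $v\in N[w]$ and $|N[v]\cap X|\le10\Gamma$. Then $|R|\le41a4^k$. Except with probability $O(a^216^k2^{-r})$, all of the following hold:

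- $w\in X$.
- All nodes of $R$ are good, and all broadcasts succeed at them.
- The first colors on $R\cap X$ are distinct.
- Every node of $N[w]\setminus B$ is a helper, and every helper $v\in N[w]$ has $|N[v]\cap X|\le10\Gamma$.

The last item follows from a Chernoff bound. A covered node $v$ hears a set in Step 2 with probability at most $0.1$ if $|N[v]\cap X|\le\Gamma$, and at least $1-1/e$ if $|N[v]\cap X|>10\Gamma$.

Assume these events, and that $w$ is not crowded. Every helper $v\in N[w]$ is then covered and has $N[v]\cap X\subseteq R$. The following holds in both exchanges.

> **(∗)** Let $v\in N[w]$ be a helper with $|\Lambda(v)\cap F|=1$. Then $\Lambda(v)\cap F=\{c(z)\}$ for every $z\in N[v]\cap W_F$.

To see this, note that $c(z)\in F$. If $z=v$ or $\varphi(v,z)\ge1/4$, then $c(z)\in\Lambda(v)$. Otherwise $\varphi(z,v)\ge1/4$ by Lemma 5.2(c). In that case $\Lambda(v)\cap F\subseteq\Lambda^2(z)\cap F=\{c(z)\}$.

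*Node $w$ accepts a set.* Call $v\in N(w)\setminus B$ *usable* if $\varphi(v,w)\ge1/4$. Every other node of $N(w)\setminus B$ has $\varphi(w,v)\ge1/4$, and Lemma 5.2(b) allows at most $4\kappa$ of these. Since $d_w>700a$, the number of usable nodes is at least
$$d_w-1-d_w/20-4\kappa\ge0.9\,d_w.$$
Each usable node is a helper whose list contains the first color of $w$.

Choose $F$ uniformly among the sets containing that color. By (F), $w\in W_F$ with probability at least $0.99$. Likewise, each usable node lies in $A_F$ with probability at least $0.99$. By Markov's inequality, at least 90% of the choices satisfy both $w\in W_F$ and $|A_F\cap N[w]|\ge0.8\,d_w$. There are at least $r$ such sets.

For each such set, Chebyshev's inequality shows that, with probability at least $1/2$, no part contains more than a quarter of $A_F\cap N[w]$. Any nine parts then contain at least $0.6\,d_w$ nodes of $N[w]$, so $w$ accepts $F$ by (1). The partitions are independent. Thus $w$ accepts some set, except with probability $2^{-r}$.

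*What acceptance certifies.* Let $F_1$ be the first set that $w$ accepts, let $b$ be a value for which it does so, and put $S=A_{F_1}\cap N[w]$. Some part contains at least a tenth of $S$. Therefore
$$0.9\,|S|\ge t_b(w). \tag{3}$$

Let $v\in S$. By (∗) and the distinctness of first colors,
$$N[v]\cap W_{F_1}=\{w\}. \tag{4}$$
Also by (∗), the list of $v$ contains the first color of $w$. No other node of $N[v]$ holds that color. Lemma 5.3(ii) therefore gives $v=w$ or $\varphi(v,w)\ge1/8$. It follows that in Step 4 the list of $v$ contains the second color of $w$.

*Node $w$ has enough private helpers in a new set.* Now let $c$ and $\Lambda$ refer to Step 4. By (F) and Markov's inequality, some $F_2\ni c(w)$ has $w\in W_{F_2}$ and has $\Lambda(v)\cap F_2=\{c(w)\}$ for at least $0.9|S|$ nodes $v\in S$.

Take such a $v$ and any $z\in N[v]\cap W_{F_2}$. By (∗), $c(z)=c(w)$. So $z$ accepted $F_1$, and $z=w$ by (4). By (3), at least $t_b(w)$ helpers are therefore private for $w$ with respect to $W_{F_2}$.

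*The search anchors $w$.* Consider Step 5 for $W=W_{F_2}$ and this $b$. Every private helper of $w$ participates. Any other helper in $N[w]$ has at least two nodes of $W$ in its closed neighborhood, so it participates with probability at most $2^{-r}$. Except with probability $O(4^k2^{-r})$, the participants in $N[w]$ are thus exactly the private helpers of $w$, and their ranks are distinct.

In the search, each of them hears the probed set exactly when $w$ outputs $b$. So they always share one interval $[p,p')$. By induction, fewer than $t_b(w)$ of their ranks lie below $p$, and at least $t_b(w)$ lie below $p'$. At the end $p'=p+1$, and exactly one of them has rank $p$. The returned pair therefore anchors $w$.

The excluded events have total probability $O(a^216^k2^{-r})$. This is at most $2^{-k}$ when $C_1$ is large. ∎

### 5.4. Proof of Theorem 5.1

Let $K$ be a large integer constant, choose $C_0\ge\max\{700,2^{K/2}\}$, and let $J$ be a large constant multiple of $\lceil\log n\rceil$. Write $s(j)$ for the largest power of two dividing $j$. Put $\mathcal A_0=\emptyset$, and for $j=1,\dots,J$ put
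$$\mathcal A_j=\mathcal A_{j-s(j)}\ \cup\ \mathrm{COVER}\big(\mathcal A_{j-s(j)},\,\mathcal A_{j-1},\,K\,s(j)\big).$$

For every power of two $s$, we have $\mathcal A_{s\lfloor j/s\rfloor}\subseteq\mathcal A_j$. In particular $\mathcal A_{j-s(j)}\subseteq\mathcal A_{j-1}$, as COVER requires. The list $\mathcal A_j$ consists of one output of COVER for each 1 in the binary expansion of $j$.

*All nodes become covered.* Let $a\ge\alpha$, and let $U_j$ be the uncovered set of $\mathcal A_j$. We show by induction that
$$\mathbb E|U_j|\le n2^{-j}. \tag{5}$$
The case $j=0$ is trivial.

For $s=1,2,4,\dots$, let $V_s$ consist of the nodes with $d_w>D$ and $2^{Ks/2}<d_w\le2^{Ks}$. These classes contain every uncovered node. The nodes of $V_s$ satisfy $d_w\ge\delta_s$, where
$$\delta_s=\max\{D,2^{Ks/2}\}\ge a2^{Ks/4}.$$

Fix $s$ and put $i=s\lfloor j/s\rfloor$. Then $U_j\subseteq U_i$ and $2^{-i}\le2^{s-j}$. If $i=0$, then (2) gives $|V_s|\le3an/\delta_s$. If $i>0$, then $s(i)\ge s$. Lemma 5.4 and the induction hypothesis give
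$$\mathbb E|U_i\cap V_s|\le C_2\Big(\frac a{\delta_s}\,n2^{1-i}+2^{-Ks(i)}\,n2^{s(i)-i}\Big).$$

In both cases,
$$\mathbb E|U_j\cap V_s|\le n2^{-j}\cdot2^s\Big((3+2C_2)2^{-Ks/4}+C_22^{-(K-1)s}\Big).$$
For large $K$, the coefficients of $n2^{-j}$ sum over $s$ to at most 1. This proves (5).

*Finding the edges and thresholds.* Run ORIENT$(\mathcal A_J,V,J)$. If Top is nonempty, double $a$ and start again. Otherwise, run BROADCAST$(1/4)$ with each node holding its own index. Output every pair $\{u,v\}$ with $u\neq v$ for which $u$ appears in the list of $v$.

For every guess $a$, w.h.p. all nodes are good and the broadcast succeeds everywhere. By Lemma 5.3(ii), every output pair is then an edge. Since Top is empty, Lemmas 5.2(c) and 5.3(i) show that every edge is output.

All nodes are covered, by Lemma 5.2(a). Knowing the graph, we can find a pair $(x,y)\in\mathcal A_J$ anchoring any node $v$ with $d_v>D$. Then $\tau(v)=|N[v]\cap x|+1$.

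If $a\ge\alpha$, then Top is empty w.h.p., by (5) and Lemma 5.2(d). Starting from $a=1$, the algorithm therefore stops w.h.p. with $a<2\alpha$.

*Cost.* Each list has $a^{O(1)}\log^2J$ pairs, so a probe costs $a^{O(1)}\log^2J$ queries. Step $j$ makes $a^{O(1)}s(j)\log^3J$ probes, and $\sum_{j\le J}s(j)=O(J\log J)$. This gives $a^{O(1)}J\log^6J$ queries. The screenings, the direct queries, Lemma 3.3 and the final stage fit within the same bound.

Since $k=O(\log n)$ throughout, all message spaces have size $2^r=n^{O(1)}$. The running time is therefore polynomial. ∎

## 6. Lower Bounds

The bounds in this section hold for randomized learners that succeed with probability at least $2/3$. We use the following counting principle. Suppose that a family has $N$ distinct systems, and that each query has at most $2^g$ possible responses within the family. For fixed random choices, $q$ queries can identify at most $2^{qg}$ systems. Hence $qg\ge\log(2N/3)$.

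**Theorem 6.1.** *Let $n\ge4\alpha^2$. Learning undirected threshold-SyDSs with non-constant local functions and degeneracy at most $\alpha$ requires $\Omega(\alpha^2\log(n/\alpha^2))$ adaptive queries. Trees require $\Omega(\log n)$ queries.*

**Proof:** There are $n^{n-2}$ trees on $V$, and a response has $n$ bits. Setting all thresholds to 1 proves the second claim, and also the case $\alpha=1$.

Let $\alpha\ge2$ and $g=\lfloor n/(\alpha^2+\alpha)\rfloor\ge2$. Form $g$ groups, each with $\alpha$ hubs and $\alpha^2$ pool nodes. Join every hub to every pool node of its group, and leave any remaining nodes isolated. The $j$-th hub of each group has threshold $j\alpha$. All other nodes have threshold 1.

For each $j<j'$, add an arbitrary perfect matching between the $j$-th hubs and the $j'$-th hubs of the $g$ groups. This gives $N=(g!)^{\binom\alpha2}$ systems, all with non-constant functions. A pool node has degree $\alpha$, and a hub is adjacent to $\alpha-1$ hubs. So the degeneracy is at most $\alpha$.

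Suppose that a query puts $p$ pool nodes of some group in state 1. Each hub of that group then has between $p$ and $p+\alpha$ inputs equal to 1. The output of the $j$-th hub can depend on the matchings only if $p<j\alpha\le p+\alpha$. This holds for at most one $j$. The outputs of nodes other than hubs never depend on the matchings.

Each query therefore has at most $2^g$ possible responses. Since $\log g!\ge(g/2)\log g$, we obtain $q=\Omega(\alpha^2\log g)=\Omega(\alpha^2\log(n/\alpha^2))$. ∎

**Proposition 6.2.** *Learning systems on forests requires $\Omega(n)$ queries under any one of these changes to the model: (a) the batch mode is used; (b) constant functions are allowed; (c) edges are directed; (d) arbitrary non-constant symmetric functions are allowed.*

**Proof:** (a) Take a known star whose center has an unknown threshold in $\{1,\dots,n\}$. A batch of $q$ queries splits these thresholds into at most $q+1$ classes with identical responses.

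(b) Join one node of threshold 1 to an unknown subset of $n-1$ constant nodes.

(c) Give every node threshold 1. Let the only edges lead from an unknown subset of the other nodes to one fixed node.

(d) Put an unknown non-constant symmetric function at the center of a known star.

In (b)–(d) there are $2^{\Omega(n)}$ systems, and only one bit of each response depends on the system. ∎

## 7. Summary and Future Work

We studied randomized adaptive learning of undirected systems with non-constant threshold functions. For degeneracy $\alpha\le\sqrt n/2$, the query complexity is $\alpha^2$ up to a factor $O(\log^2n)$. For bounded degeneracy, it is $\log n$ up to a power of $\log\log n$. The maximum degree plays no role in either bound.

Several questions remain. We do not know whether $O(\alpha^2\log n)$ queries always suffice, or even whether $O(\log n)$ suffice for trees. We have not obtained deterministic versions of these bounds. Finally, the constants in Theorem 5.1 are large, and we report no experiments. The simpler algorithm of Section 4 is the natural candidate for an empirical study.

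## Technical Supplement

## A. Additional Material for Section 5

### A.1. Proof of Lemma 5.2

Let $H$ be the graph on $V$ formed by the edges of $G$ that meet $X$. Two probes test, for all covered $v$, whether $N_H[v]$ meets a set $Q$. Nodes in $X$ use the probe of $Q$. Other nodes use the probe of $Q\cap X$ and their own membership in $Q$. In this supplement, hearing and adjacency refer to $H$.

Screen $\mathcal A'$ with parameter $r$. An **impostor** is an uncovered node that passes. Every node has a label $\ell(v)\in\{0,\dots,k\}$. Nodes that fail the screening start at $k$, and all others start at 0. Labels never decrease. Thus a node with label below $k$ is either covered or an impostor.

**Knockouts.** A knockout has two sides $L$ and $S$. These are possibly overlapping sets of nodes with labels below $k$. Process the binary digits of the labels from the most significant one. At each digit, do the following:

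- Delete from $S$ every node with digit 0 that hears the set of nodes remaining in $L$ with digit 1.
- Delete from $L$ every node with digit 0 that hears the set of nodes remaining in $S$ with digit 1.

This takes $O(\log k)$ probes.

**One step.** Use the family $\mathcal F(k)$ on the labels $0,\dots,k-1$. For all $F,F'\in\mathcal F(k)$, run a separate knockout. Its side $L$ consists of the nodes with labels in $F$, and its side $S$ of those with labels in $F'$. Let $Z_F$ be the set of nodes deleted from $S$ for at least one $F'$.

Call $u$ **clear** if, for every $j\le\min\{\ell(u),k-1\}$, some $F\ni j$ has $u\notin Z_F$. The learner knows which nodes are clear. Nodes with label $k$ always are.

For $\ell(v)<k$, define
$$\Pi(v)=\bigcup_{F\ni\ell(v)}\big(N_H[v]\setminus Z_F\big).$$
By definition, $\Pi(v)$ contains every clear neighbor of $v$ whose label is at least $\ell(v)$.

Say that $v$ **sees** $Q$ if it hears $Q\setminus Z_F$ for some $F\ni\ell(v)$. A covered node $v$ sees $Q$ exactly when $\Pi(v)$ meets $Q$. Testing this for all nodes takes $O(|\mathcal F(k)|)$ probes.

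To finish the step, assign the nodes independently and uniformly to $(\kappa+1)^2$ classes. Among the nodes with label below $k$, add 1 to the label of each node that is not clear or that sees more than $\kappa$ classes.

**The procedure.** ORIENT runs $T=1000r$ steps, and stores the labels and the sets $Z_F$ used in each. It returns the set Top of nodes with final label $k$. The number of probes is $a^{O(1)}k\log^3k$.

A step is **bad** for $v$ if $\ell(v)<k$ and either $v$ is not clear or $|\Pi(v)|>\kappa$. A node is **good** if it is not an impostor and at most $T/100$ steps are bad for it. Let $\varphi(v,u)$ be the fraction of steps in which $\ell(v)<k$, $|\Pi(v)|\le\kappa$ and $u\in\Pi(v)$.

**Part (a).** A node is an impostor with probability at most $2^{-r}$. Let $v$ be covered. Any $\kappa+1$ given nodes fall in distinct classes with probability at least $1/2$. So each bad step raises $\ell(v)$ with conditional probability at least $1/2$.

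If $v$ has more than $10r$ bad steps, then the first $10r$ of them raised its label fewer than $k\le r$ times. By Hoeffding's inequality, this has probability at most $e^{-3.2r}\le2^{-r}$. Nodes that fail the screening have no bad steps. Finally, a good node outside Top passed the screening and is not an impostor, so it is covered.

**Part (b)** follows from the definition of $\varphi$.

**Part (c).** At least 98% of the steps are bad for neither endpoint. In such a step both endpoints are clear. Let $v$ be an endpoint of minimum label in that step, and let $u$ be the other. Then $\ell(v)<k$, $|\Pi(v)|\le\kappa$ and $u\in\Pi(v)$. Hence $\varphi(u,v)+\varphi(v,u)\ge0.98$.

**Part (d).** We first prove a stability claim.

*Claim.* Let $v$ be covered, with $\ell(v)<k$. Suppose that no neighbor of smaller label is an impostor, and that at most $\kappa$ nodes of $N_H[v]$ have label at least $\ell(v)$. Then the step does not raise $\ell(v)$.

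Let $u$ be a neighbor of smaller label, so that $u$ is covered. Suppose that $u$ and $v$ are on opposite sides of a knockout. Before the first digit at which their labels differ, $u$ cannot cause the deletion of $v$. If both are still present at that digit, then $u$ is deleted. This has two consequences:

- Node $v$ is deleted from a side only if the other side initially contains a neighbor of larger label.
- If $v$ is never deleted from $L$, then all its neighbors of smaller label in $S$ are deleted.

Let $I$ be the set of labels strictly between $\ell(v)$ and $k$ that occur on neighbors of $v$. Then $|I|\le\kappa$. By (F), every $j\le\ell(v)$ lies in a set $F_j\in\mathcal F(k)$ disjoint from $I$. The first consequence gives $v\notin Z_{F_j}$, so $v$ is clear.

Now take any $F\ni\ell(v)$ and any neighbor $u$ of smaller label. In the knockout for $F$ and $F'=F_{\ell(u)}$, node $v$ is never deleted from $L$. So $u\in Z_F$. Thus $\Pi(v)$ contains no node of smaller label, and $|\Pi(v)|\le\kappa$. This proves the claim.

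Let $Y$ consist of $X\cup U'$ and the nodes outside $X$ with at least $\kappa$ neighbors in $X$. By (2), $|Y|\le2|X\cup U'|$. Let $Y_j$ be the set of nodes whose final label is at least $j$. The claim, applied at label 0, gives $Y_1\subseteq Y$.

Let $\Phi$ consist of $U'$ and the nodes of $Y$ adjacent to an impostor. The set $Y$ is fixed before the screening of $\mathcal A'$, and contains every possible impostor. So (2) gives
$$\mathbb E|\Phi|\le|U'|+2^{-r}\cdot2a|Y|.$$

Let $1\le j<k$. By the claim, every $v\in Y_{j+1}\setminus\Phi$ has at least $\kappa$ neighbors in $Y_j$. By (2), at most $2a|Y_j|/\kappa=|Y_j|/4$ nodes of $Y_j$ have this property. Therefore $|Y_{j+1}|\le|\Phi|+|Y_j|/4$, and
$$|\mathrm{Top}|=|Y_k|\le\tfrac43|\Phi|+4^{1-k}|Y|.$$
Taking expectations and using $a2^{-r}\le4^{-k}$ proves (d). ∎

### A.2. Proof of Lemma 5.3

Revisit the $T$ stored steps of ORIENT. For each step, choose a fresh uniformly random map from the message space to $\{1,\dots,100\kappa\}$. Group the holders by the images of their messages. Using the labels and the sets $Z_F$ of that step, test which groups each node sees. This takes $a^{O(1)}k\log k$ probes in total.

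A step *supports* a message $\mu$ at $v$ if $\ell(v)<k$ and $v$ sees the group indexed by the image of $\mu$. The list of $v$ consists of its own message and all messages supported by at least $\theta T$ steps. If the list has more than $17\kappa$ entries, truncate it, keeping the node's own message.

Let $v$ be good. If $v$ failed the screening, then $\varphi(v,\cdot)=0$ and no step supports any message, so (i) and (ii) hold. Otherwise $v$ is covered. Every step counted in $\varphi(v,u)$ then supports the message of $u$. So (i) holds before truncation.

For (ii), fix $\mu$ with $\sum_{u\text{ holds }\mu}\varphi(v,u)<\theta/2$. There are three kinds of steps that can support it:

- Steps with $|\Pi(v)|>\kappa$. There are at most $T/100$ of these.
- Steps with $|\Pi(v)|\le\kappa$ in which $\Pi(v)$ contains a holder of $\mu$. There are fewer than $\theta T/2$ of these.
- The remaining steps. Each supports $\mu$ only if its image equals that of one of at most $\kappa$ other messages. These events are independent, and each has probability at most $1/100$.

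Since $\theta\ge1/8$, listing $\mu$ requires at least $T/20$ supporting steps of the third kind. By Hoeffding's inequality, this has probability at most $e^{-2(0.04)^2T}\le2^{-2r}$. A union bound over the at most $2^r$ messages proves (ii).

When (ii) holds, Lemma 5.2(b) limits the list to $16\kappa+1$ entries. No truncation then occurs, so (i) holds as well. ∎
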